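# Maximum correlation of multivariate Lancaster distributions: reduction to degree two and optimal tests for independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lancaster correlation of Holzmann and Klar equals maximum correlation for bivariate Lancaster distributions with normal margins. We prove that the underlying principle holds in all dimensions and far beyond normal margins. Under mild conditions on one of the margins, the maximum correlation of two random vectors with polynomial regression is attained by polynomials of degree at most two. The classical explanation, a representation as a normal mixture, is not available: for normal margins we show that it holds if and only if one of the two vectors is a scalar. Finally, for normal margins with unknown parameters we determine, up to absolute constants, the sample size needed to detect maximum correlation $\varepsilon$. For two vectors of dimension $d$ it is $\min(d^{4/3}\varepsilon^{-8/3},\,d^{3/2}\varepsilon^{-2})$. For fixed $\varepsilon$ this is much smaller than the number of quadratic monomials.

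## 1 Introduction

The maximum correlation of Hirschfeld (1935) and Gebelein (1941),
$$\rho_{\max}(X,Y)=\sup_{f,g}\ \rho_{\rm Pear}\big(f(X),g(Y)\big),$$
is the largest Pearson correlation between square-integrable, non-constant transforms of $X$ and $Y$. It satisfies the axioms of Rényi (1959), and for jointly normal vectors it is the first canonical correlation (Kolmogorov and Rozanov, 1960). Inference for it requires structural assumptions, since distributions with $\rho_{\max}=1$ come arbitrarily close to independence (Kimeldorf and Sampson, 1978).

Holzmann and Klar (2023) build on one such assumption. Suppose that two standard normal variables have a Lancaster distribution, that is, a diagonal expansion in orthogonal polynomials (Lancaster, 1958). By Sarmanov and Bratoeva (1967), their law is then a mixture of bivariate normal laws. Consequently
$$\rho_{\max}(X,Y)=\max\big(|\rho_{\rm Pear}(X,Y)|,\ \rho_{\rm Pear}(X^2,Y^2)\big).\tag{1}$$
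Holzmann and Klar turn (1) into a correlation coefficient with tests and confidence intervals. They leave the investigation of multivariate versions open.

We answer three questions raised by their work.

1. *How general is (1)?* For Lancaster distributions in any dimension, polynomials of degree two attain the maximum correlation, provided that one margin has dense polynomials and a sufficiently unbounded support (Theorem 1).
2. *Is the reason still a mixture representation?* It is not. The Sarmanov–Bratoeva theorem fails as soon as both vectors have dimension at least two (Theorem 2).
3. *How many observations are needed to detect dependence?* For normal margins we find the exact order in both dimensions and in the size of the maximum correlation (Theorem 4).

Let us describe the closest earlier work. For scalar variables with polynomial regression, Papadatos and Xifara (2013) express $\rho_{\max}$ as a supremum over all degrees. The scalar case of Theorem 1 can be deduced from the moment representation of Tyan and Thomas (1975). Multivariate Lancaster distributions are studied by Koudou (1996) and Griffiths (2016); see also Koudou et al. (2026) and Szabłowski (2026). For normal margins, Griffiths obtains a mixture representation when the expansion is diagonal in a prescribed basis of products of Hermite polynomials. We allow arbitrary polynomial canonical variables. Closest in spirit to Theorem 1 is the work of Caputo et al. (2026), who use a dual process to show that the spectral gap of stochastic exchange models is attained in degree at most two. Our argument needs neither a particular model nor a dual process. Minimax tests for independence of *jointly* normal vectors are treated by Ramdas et al. (2016) and Han and Shen (2021).

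Section 2 contains the reduction to degree two, and Section 3 describes Lancaster distributions with normal margins. Section 4 deals with inference, and Section 5 concludes. The proofs are given in the appendix.

## 2 Maximum correlation and the multivariate Lancaster correlation coefficient

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be non-constant with moments of all orders. Write $\mathcal P_k(X)$ for the space of polynomials in $X$ of total degree at most $k$, and $\mathcal H_k(X)$ for the $L_2$-orthogonal complement of $\mathcal P_{k-1}(X)$ in $\mathcal P_k(X)$. We say that $(X,Y)$ has a *Lancaster distribution* if
$$\mathbb E[\mathcal P_k(Y)\mid X]\subset\mathcal P_k(X),\qquad \mathbb E[\mathcal P_k(X)\mid Y]\subset\mathcal P_k(Y),\qquad k\ge1.\tag{2}$$
No joint density is required. Under (2), the conditional expectations map $\mathcal H_k(X)$ and $\mathcal H_k(Y)$ into each other.

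If polynomials are dense in both marginal $L_2$-spaces, then (2) is equivalent to
$$\mathcal H_k(X)\perp\mathcal H_l(Y),\qquad k\neq l.\tag{3}$$
A singular value decomposition in each degree then gives the usual diagonal form. Polynomials are dense in $L_2(\mathbb P_X)$ if, for instance, $\mathbb E e^{\delta|X|}<\infty$ for some $\delta>0$.

Let $\rho_k$ be the largest correlation between an element of $\mathcal H_k(X)$ and an element of $\mathcal H_k(Y)$, with $\rho_k=0$ if one of these spaces is trivial. Thus $\rho_1$ is the first canonical correlation. We define the *multivariate Lancaster correlation coefficient* by
$$\rho_{L,2}(X,Y)=\max\big\{\rho_{\rm Pear}(f(X),g(Y)):\ \deg f\le2,\ \deg g\le2\big\}.$$
It is affinely invariant and depends only on moments up to order four.

Call a set $S\subset\mathbb R^p$ *wide* if every polynomial that is $O(1+|x|^2)$ on $S$ has degree at most two. A subset of $\mathbb R$ is wide exactly when it is unbounded. In $\mathbb R^p$ it suffices that $S$ contains the integer points of a translate of a non-empty open cone, because the leading form of a polynomial cannot vanish on an open set. This covers $\mathbb R^p$, $[0,\infty)^p$, $\mathbb N_0^p$ and the cone of positive semidefinite matrices.

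**Theorem 1.** *Let $(X,Y)$ have a Lancaster distribution. Assume that polynomials are dense in $L_2(\mathbb P_X)$ and that the support $S$ of $X$ is wide.*

*(i) We have $\rho_{\max}(X,Y)=\rho_{L,2}(X,Y)=\max(\rho_1,\rho_2)$.*

*(ii) If in addition $S$ lies in a translate of a closed convex cone containing no line, then $\rho_{\max}(X,Y)=\rho_1$.*

No condition is placed on the support of $Y$. Part (ii) applies, for example, when $X$ is a non-singular Wishart matrix or has independent gamma, Poisson or negative binomial coordinates. The proof shows that a canonical variable whose correlation exceeds $\max(\rho_1,\rho_2)$ can grow at most quadratically on $S$.

**Remark 1 (The condition on the support).** Suppose that $S$ is bounded and $0\ne h\in\mathcal H_3(X)$. For small $\delta>0$, the function $1+\delta h(x)h(y)$ is a density with respect to $\mathbb P_X\otimes\mathbb P_X$. It defines a Lancaster distribution with $\rho_{L,2}=0<\rho_{\max}$. Hence for a scalar margin with dense polynomials and at least four support points, the identity in (i) holds for all Lancaster distributions with that margin if and only if the support is unbounded.

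**Remark 2 (Normal scores).** Maximum correlation is invariant under strictly monotone transformations of the coordinates. Theorem 1 therefore also determines $\rho_{\max}(X,Y)$ whenever the coordinates are continuously distributed and the two vectors of normal scores satisfy its assumptions. This is the multivariate counterpart of the rank-based coefficient of Holzmann and Klar.

## 3 Lancaster distributions with normal margins

Let $\mathcal L(p,q)$ be the class of Lancaster distributions with margins $\mathcal N(0,I_p)$ and $\mathcal N(0,I_q)$. For a $p\times q$ matrix $A$ with operator norm at most one, let $N_A$ be the centred normal law with covariance matrix
$$\Sigma_A=\begin{pmatrix}I_p&A\\A^\top&I_q\end{pmatrix}.$$
By a *normal mixture* we mean a law $\int N_A\,\pi(\mathrm dA)$ with a probability measure $\pi$.

**Theorem 2.** *All normal mixtures belong to $\mathcal L(p,q)$. They exhaust $\mathcal L(p,q)$ if and only if $\min(p,q)=1$.*

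The counterexample for $p=q=2$ is explicit and has a smooth, strictly positive density.

By Theorem 1, the maximum correlation of a law in $\mathcal L(p,q)$ is determined by $\Gamma=\mathbb E[XY^\top]$ and by the bilinear form
$$b(P,Q)=\tfrac12\operatorname{Cov}\big(X^\top PX,\ Y^\top QY\big)$$
on symmetric matrices. Indeed, $\rho_1$ is the operator norm of $\Gamma$, and $\rho_2$ is the maximum of $b(P,Q)$ over matrices with Frobenius norms $\|P\|_F=\|Q\|_F=1$. Set
$$\tau=b(I_p,I_q)=\tfrac12\operatorname{Cov}\big(|X|^2,|Y|^2\big),$$
and write $P\succeq0$ if $P$ is positive semidefinite. The next result takes the place of the mixture representation.

**Proposition 3.** *For every law in $\mathcal L(p,q)$ the following hold.*

*(i) If $P,Q\succeq0$, then $b(P,Q)\ge\operatorname{tr}(P\Gamma Q\Gamma^\top)\ge0$. Moreover $\rho_1^2\le\tau$ and $\rho_2\le\tau$. In particular, $X$ and $Y$ are independent if and only if $|X|^2$ and $|Y|^2$ are uncorrelated.*

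*(ii) For each integer $r\ge1$ there are $P,Q\succeq0$ of rank at most $r$ and Frobenius norm at most one with*
$$b(P,Q)\ge\rho_2-2\min(\tau,\sqrt\tau)/\sqrt r.$$

*Conversely,*

*(iii) if $B(s,t)$ is a biquadratic form on $\mathbb R^p\times\mathbb R^q$ which is positive whenever $s\ne0$ and $t\neq0$, then some law in $\mathcal L(p,q)$ satisfies $b(ss^\top,tt^\top)=\delta B(s,t)$ for all $s,t$, with a constant $\delta>0$.*

Thus, up to scale and closure, positivity is the only restriction on $b$. For a normal mixture, $b(ss^\top,tt^\top)=\int(s^\top At)^2\,\pi(\mathrm dA)$ is a sum of squares of bilinear forms. For $p,q\ge3$ there are positive biquadratic forms which are not sums of squares (Choi, 1975). In these dimensions the failure of the mixture representation is therefore already visible in the fourth moments.

## 4 Estimation and testing for independence

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be an i.i.d. sample.

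**Remark 3 (Confidence intervals).** For fixed $p$ and $q$, estimate $\rho=\rho_{L,2}$ by the first sample canonical correlation $\hat\rho$ between the two vectors of monomials of degrees one and two. Suppose that these vectors have non-singular covariance matrices, and that $\rho$ is a simple, positive canonical correlation with standardized canonical variables $f(X)$ and $g(Y)$. Classical theory (Muirhead and Waternaux, 1980) shows that $\sqrt n(\hat\rho-\rho)$ is asymptotically centred normal with variance
$$\operatorname{Var}\Big(f(X)g(Y)-\tfrac\rho2\big(f(X)^2+g(Y)^2\big)\Big).$$
Under the assumptions of Theorem 1, the resulting intervals are confidence intervals for maximum correlation itself.

The estimator $\hat\rho$ degenerates when $n$ is below the number of monomials, which is of order $p^2+q^2$. Dependence can nevertheless be detected from far fewer observations.

Consider all Lancaster distributions whose margins are non-singular normal laws on $\mathbb R^p$ and $\mathbb R^q$, with unknown means and covariance matrices. Let $n^*(p,q,\varepsilon)$ be the smallest $n$ for which some test has, uniformly over this class, level $0.05$ under independence and power at least $0.95$ whenever $\rho_{\max}(X,Y)\ge\varepsilon$.

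**Theorem 4.** *There are absolute constants $c,C>0$ such that for all $p\ge q\ge1$ and $0<\varepsilon\le1/2$,*
$$c\,\frac{pR}{\varepsilon^2}\le n^*(p,q,\varepsilon)\le C\,\frac{pR}{\varepsilon^2},\qquad R=\min\Big(q^{1/2},\ (q/\varepsilon^2)^{1/3}\Big).$$
*The lower bound holds already for normal mixtures with known standard margins.*

For $p=q=d$ the order is $d^{4/3}\varepsilon^{-8/3}$ if $\varepsilon\ge d^{-1/4}$, and $d^{3/2}\varepsilon^{-2}$ otherwise. For jointly normal vectors with standard margins, the corresponding order is $d\varepsilon^{-2}$ (Ramdas et al., 2016; Han and Shen, 2021).

The exponents come from Proposition 3 (ii). If $\rho_2\ge\varepsilon$, then either the squared norms are detectably correlated, or two quadratic forms of rank $O(R)$ have correlation at least $\varepsilon/2$. Such forms have only $O(pR)$ parameters. This split into a few large and many small eigenvalues resembles the treatment of heavy and light cells in discrete independence testing (Batu et al., 2001).

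**Remark 4 (Computation).** The optimal test searches over exponentially many quadratic forms. For standard margins there is a simple alternative. Proposition 3 (i) gives $\rho_{\max}\le\max(\rho_1,\tau)$, and empirical moments estimate $\Gamma$ (in Frobenius norm) and $\tau$ with mean squared error $O(pq/n)$. So $n$ of order $pq/\varepsilon^2$ suffices for a test based on these two estimates.

Polynomial statistics of bounded degree cannot improve on this order, in the following sense. Let $Z$ be a polynomial of degree at most $D$ in the data, with mean zero and variance one under independence. If $\zeta=D(n+D)\varepsilon^2/(pq)<1$, then $\mathbb EZ\le(\zeta/(1-\zeta))^{1/2}$ under some normal mixture with $\rho_{\max}=\varepsilon$. The calculation is at the end of the appendix.

## 5 Concluding remarks

Identity (1) does not depend on normality, on dimension one, or on a mixture representation. It reflects polynomial regression together with the positivity of conditional expectation on a wide support. For normal margins, the same positivity governs the difficulty of testing for independence.

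Two questions remain open. One is the minimax rate for estimating $\rho_{\max}$ over $\mathcal L(p,q)$ in high dimensions. The other is whether the rate of Theorem 4 can be attained from coordinatewise ranks alone.

# Appendix

## Proof of Theorem 1

Define $Tf=\mathbb E\big[\mathbb E[f(X)\mid Y]\mid X\big]$ on $L_2(\mathbb P_X)$. This is a self-adjoint, positive semidefinite contraction given by a Markov kernel. Its norm on centred functions is $\rho_{\max}^2$. By (2) it leaves each $\mathcal H_k(X)$ invariant, and its largest eigenvalue there is $\rho_k^2$. Since polynomials are dense, $\rho_{\max}=\sup_{k\ge1}\rho_k$.

No non-zero polynomial $f$ vanishes on $S$, for otherwise $x_1^3f$ would contradict wideness. We may therefore identify polynomials with their classes in $L_2(\mathbb P_X)$. Note also that an almost sure inequality between continuous functions holds everywhere on $S$.

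For (i), put $j=2$ and $W(x)=1+|x|^2$. For (ii), put $j=1$ and let $W$ be an affine function with $W(x)\ge1+|x|$ on $S$, which exists by the cone condition. In both cases $W\ge1$ on $S$, and every polynomial of degree at most $jm$ is $O(W^m)$ on $S$.

It suffices to show that $\rho_k^2\le\lambda_0:=\max_{1\le i\le j}\rho_i^2$ for all $k>j$. Suppose instead that
$$Tf=\vartheta f,\qquad 0\ne f\in\mathcal H_k(X),\quad k>j,\quad \lambda_0<\vartheta\le1.$$
Fix $\lambda\in(\lambda_0,\vartheta)$ and write $\vartheta=\lambda^\beta$ with $\beta\in[0,1)$.

The polynomial $T^nW-\mathbb EW(X)$ has degree at most $j$ and $L_2$-norm at most $\lambda^n\|W\|_2$. For an integer $m\ge1$, the polynomial $T^n(W^m)$ has degree at most $jm$ and $L_2$-norm at most $\|W^m\|_2$. All norms on a finite-dimensional space are equivalent. Hence on $S$, with constants not depending on $n\ge0$,
$$T^nW\le C(1+\lambda^nW),\qquad T^n(W^m)\le C_mW^m.\tag{4}$$

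We now improve any growth bound for $f$. Assume that $|f|\le CW^a$ on $S$ with $a>1$. Choose an integer $m>a$ so large that
$$\eta:=\frac{a-1}{m-1}\le\frac{1-\beta}2.$$
Then $a=(1-\eta)+\eta m$. Hölder's inequality for the kernel $T^n$ and (4) give
$$\vartheta^n|f|=|T^nf|\le C\,(T^nW)^{1-\eta}\big(T^n(W^m)\big)^{\eta}\le C'(1+\lambda^nW)^{1-\eta}\,W^{a-1+\eta}.$$
This holds for all $n\ge0$ at every $x\in S$, so $n$ may depend on $x$. Take the smallest $n\ge 0$ with $\lambda^nW(x)\le1$. Then $\lambda^n\ge\lambda/W(x)$, and so $\vartheta^n\ge(\lambda/W(x))^\beta$. It follows that on $S$,
$$|f|\le C''W^{a-1+\eta+\beta}\le C''W^{a-(1-\beta)/2}.$$

Some bound $|f|\le CW^a$ holds because $f$ is a polynomial, and each step lowers the exponent by the same positive amount. After finitely many steps we reach $|f|\le CW$ on $S$.

If $j=2$, wideness gives $\deg f\le2$. If $j=1$, wideness applied to $f^2$ gives $\deg f\le1$. Both contradict $0\ne f\in\mathcal H_k(X)$ with $k>j$. ∎

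## Proof of Theorem 2

Recall the Hermite expansion $e_s(x):=\exp(s^\top x-|s|^2/2)=\sum_{k\ge0}h_k(s,x)$. The polynomial $h_k(s,\cdot)$ is homogeneous of degree $k$ in $s$. It has leading term $(s^\top x)^k/k!$ and $L_2$-norm $|s|^k/\sqrt{k!}$, and these polynomials span $\mathcal H_k$ as $s$ varies.

A law with standard normal margins is determined by
$$M(s,t)=\mathbb E[e_s(X)e_t(Y)].$$
By (3), it is a Lancaster distribution if and only if each term in the power series of $M$ has the same degree in $s$ as in $t$. For $N_A$ we have $M(s,t)=\exp(s^\top At)$. Hence every probability law of the form $\int N_A\,\pi(\mathrm dA)$ belongs to $\mathcal L(p,q)$, even when $\pi$ is only a finite *signed* measure of total mass one.

*The case $\min(p,q)=1$.* We adapt the classical limit argument for $p=q=1$. By symmetry let $q=1$. Denote the monic Hermite polynomials by $H_k$, and put $m_k(s)=\mathbb E[h_k(s,X)H_k(Y)]$. Then $|m_k(s)|\le|s|^k$ and $M(s,t)=\sum_km_k(s)t^k/k!$. Moreover,
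$$\mathbb E[(s^\top X)^k\mid Y=y]=m_k(s)y^k+\text{terms of lower degree in }y$$
for all $s$ and $k$, and all $y$ outside a single null set.

Let $y\to\infty$ outside this set. All moments of the conditional law of $X/y$ converge. By tightness and uniform integrability, a subsequence converges weakly to the law of a random vector $A$ with $\mathbb E(s^\top A)^k=m_k(s)$. The bound on $m_k$ forces $|A|\le1$ almost surely. Thus $M(s,t)=\mathbb E\exp(s^\top A\,t)$, and the law is a normal mixture.

*The case $p=q=2$.* Let $\mathcal U$ be the three-dimensional space of upper triangular $2\times2$ matrices, with the Frobenius norm and Lebesgue measure. Let $\mathcal B$ and $\mathcal B_0$ be the closed balls about zero in $\mathcal U$ with radii $1/2$ and $1/160$. Write $\varphi_A$ for the density of $N_A$. We claim that
$$\int_{\mathcal B}\varphi_A(z)\,\mathrm dA>2\int_{\mathcal B_0}\varphi_A(z)\,\mathrm dA\qquad\text{for all }z\in\mathbb R^4.\tag{5}$$

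Fix $z$. The function
$$\psi(A)=z^\top\Sigma_A^{-1}z=\max_w\,(2w^\top z-w^\top\Sigma_Aw)$$
is convex on $\mathcal B$. We first show that it has a minimizer on the boundary.

Let $A_0$ be an interior minimizer, and write $w=\Sigma_{A_0}^{-1}z=(u,v)\in\mathbb R^2\times\mathbb R^2$. Stationarity gives $u^\top Dv=0$ for all $D\in\mathcal U$. The linear map $D\mapsto(Dv,D^\top u)$ on $\mathcal U$ therefore has rank at most two. This is clear if $u=0$ or $v=0$, and otherwise the image lies in $u^\perp\times v^\perp$. Choose $D\neq0$ in the kernel. Then $\Sigma_{A_0+tD}\,w=z$ for all $t$, so $\psi(A_0+tD)=z^\top w$ is constant up to the boundary of $\mathcal B$.

Let $A_*$ be a minimizer with $\|A_*\|_F=1/2$. For $A\in\mathcal B_0$ and $0\le\vartheta\le1/2$, set $A'=(1-\vartheta)A+\vartheta A_*\in\mathcal B$. Convexity gives $\psi(A')\le\psi(A)$. On $\mathcal B$ we have $3/4\le\det\Sigma_A\le1$, and therefore
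$$\varphi_{A'}(z)\ge\tfrac{\sqrt3}2\,\varphi_A(z).$$
The map $A\mapsto A'$ has Jacobian at least $1/8$. For $\vartheta=i/40$, $i=1,\ldots,20$, the images of $\mathcal B_0$ are disjoint, since their centres are $1/80$ apart and their radii are below $1/160$. As $20\cdot\sqrt3/16>2$, this proves (5).

Let $\pi_0$ be the signed measure on $\mathcal U$ with total mass one and density proportional to $\mathbf 1_{\mathcal B}-2\cdot\mathbf 1_{\mathcal B_0}$. By (5), $\int N_A\,\pi_0(\mathrm dA)$ is a probability law, so it belongs to $\mathcal L(2,2)$.

Suppose that it equals a normal mixture with mixing distribution $\pi$. Then
$$\int e^{s^\top At}\,\pi(\mathrm dA)=\int e^{s^\top At}\,\pi_0(\mathrm dA)\qquad\text{for all }s,t.$$
Comparing the coefficients of $s_2^2t_1^2$ gives $\int a_{21}^2\,\mathrm d\pi=0$, so $\pi$ is carried by $\mathcal U$. On $\mathcal U$,
$$s^\top At=s_1t_1a_{11}+s_1t_2a_{12}+s_2t_2a_{22},$$
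and the vectors $(s_1t_1,s_1t_2,s_2t_2)$ are dense in $\mathbb R^3$. The compactly supported measures $\pi$ and $\pi_0$ thus have the same Laplace transform and coincide. This is impossible because $\pi_0(\mathcal B_0)<0$.

*The case $p,q\ge2$.* Append independent standard normal coordinates to this example. The result belongs to $\mathcal L(p,q)$. If it were a normal mixture, so would be the original example. ∎

## Proof of Proposition 3

*(i)* The space $\mathcal H_2(X)$ consists of the centred quadratic forms. Hence there is a linear map $\Phi$ between symmetric matrices with
$$\mathbb E[Y^\top QY\mid X]=X^\top\Phi(Q)X+\text{const},\qquad b(P,Q)=\operatorname{tr}\big(P\,\Phi(Q)\big).$$
Also $\mathbb E[Y\mid X]=\Gamma^\top X$. For $Q\succeq0$, Jensen's inequality gives $x^\top\Phi(Q)x+\text{const}\ge x^\top\Gamma Q\Gamma^\top x$ for all $x$. Letting $|x|\to\infty$ yields $\Phi(Q)\succeq\Gamma Q\Gamma^\top$, which is the first claim. In particular $\tau\ge\|\Gamma\|_F^2\ge\rho_1^2$.

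Splitting symmetric matrices into positive and negative parts, we get
$$|b(P,Q)|\le b(P_++P_-,\ Q_++Q_-).$$
So $\rho_2=b(P,Q)$ for some $P,Q\succeq0$ of Frobenius norm one. These satisfy $P\preceq I_p$ and $Q\preceq I_q$, whence $\rho_2\le\tau$. If $\tau=0$, Theorem 1 gives $\rho_{\max}=0$, which means independence.

*(ii)* For $0<t<1/2$, Jensen's inequality gives
$$\mathbb E\exp\big(t\,\mathbb E[|Y|^2\mid X]\big)\le\mathbb E\exp(t|Y|^2)<\infty.$$
Therefore the eigenvalues of $\Phi(I_q)$ lie in $[0,1]$. Their sum is $\tau$, so $\|\Phi(I_q)\|_F\le\min(\tau,\sqrt\tau)$. Thus $b(P,I_q)\le\min(\tau,\sqrt\tau)\|P\|_F$, and by symmetry the analogous bound holds for $b(I_p,Q)$.

Take the maximizers $P,Q\succeq0$ from (i), and let $P_r,Q_r$ retain only their $r$ largest eigenvalues. Then $0\preceq P-P_r\preceq r^{-1/2}I_p$, and likewise for $Q$. By (i),
$$\rho_2-b(P_r,Q_r)=b(P-P_r,Q)+b(P_r,Q-Q_r)\le r^{-1/2}\big(b(I_p,Q)+b(P_r,I_q)\big),$$
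and the claim follows.

*(iii)* We use diffusions on spheres of the type studied by Larsson and Pulido (2017). For $z,\xi\in\mathbb R^{p+q}$, let $\omega=z\wedge\xi$ have entries $z_i\xi_j-z_j\xi_i$, $i<j$. Let $\omega'$ be the $p\times q$ block with $i\le p<j$, and let $\omega''$ collect the remaining entries. Choose a quadratic form $K_0$ on $p\times q$ matrices with $K_0(st^\top)=B(s,t)$.

If $\omega\ne0$ and $\omega''=0$, the projections of $z$ and $\xi$ to $\mathbb R^p$ are collinear. Then $\omega'$ has rank one and $K_0(\omega')>0$. The vectors $z\wedge\xi$ of unit length form a compact set. Hence for large $c$ the quadratic form
$$K(\omega)=K_0(\omega')+c|\omega''|^2$$
is positive at every $z\wedge\xi\neq0$.

Let $(K_{ij,kl})$ be the symmetric matrix of $K$, and set
$$\mathcal A=\sum_{i<j,\ k<l}K_{ij,kl}D_{ij}D_{kl},\qquad D_{ij}=z_i\partial_j-z_j\partial_i.$$
The $D_{ij}$ generate rotations, and the principal symbol of $\mathcal A$ is $K(z\wedge\xi)$. So on each sphere about the origin, $\mathcal A$ is a smooth, symmetric, elliptic operator that annihilates constants. It generates a diffusion $(Z_h)_{h\ge0}$ preserving the uniform distribution on that sphere.

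Start from $Z_0\sim\mathcal N(0,I_{p+q})$, so that $Z_h$ has the same law. Each $\mathcal H_k$ is rotation invariant and hence invariant under $\mathcal A$. Thus $\mathbb E[f(Z_h)\mid Z_0]=(e^{h\mathcal A}f)(Z_0)\in\mathcal H_k(Z_0)$ for $f\in\mathcal H_k$. Let $X$ consist of the first $p$ coordinates of $Z_0$, and $Y$ of the last $q$ coordinates of $Z_h$. By (3), the law of $(X,Y)$ belongs to $\mathcal L(p,q)$.

Identify $s$ and $t$ with the orthogonal vectors $(s,0)$ and $(0,t)$. The function
$$\mathcal A(t^\top z)^2=2K(z\wedge t)+2(t^\top z)\,\mathcal A(t^\top z)$$
is a quadratic form $z^\top Nz$. Its Gaussian mean is zero, so $\operatorname{tr}N=0$. Evaluating at $z=s$ gives $s^\top Ns=2B(s,t)$. Consequently, as $h\to0$,
$$b(ss^\top,tt^\top)=\tfrac h2\,\mathbb E\big[(s^\top Z_0)^2\,Z_0^\top NZ_0\big]+O(h^2)=2hB(s,t)+O(h^2).$$

Since $\mathcal L(p,q)$ is convex, the positive multiples of the forms $b(ss^\top,tt^\top)$ arising from it make up a convex cone. We have shown that the closure of this cone contains the open set of positive biquadratic forms. In finite dimensions a convex set and its closure have the same interior, so the cone itself contains $B$. ∎

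## Proof of Theorem 4

### Upper bound

Let $(X,Y)$ denote the standardized vectors, whose law lies in $\mathcal L(p,q)$. Let $\Sigma_X,\Sigma_Y$ be the unknown covariance matrices of the observations. All constants below are absolute.

*Removing the marginal parameters.* For an independent copy $(X',Y')$, put $U=(X-X')/\sqrt2$ and $V=(Y-Y')/\sqrt2$. Differences of disjoint pairs of observations provide i.i.d. copies of $(\Sigma_X^{1/2}U,\Sigma_Y^{1/2}V)$. Both $U$ and $V$ are standard normal, and $\mathbb E[UV^\top]=\Gamma$. Expanding the quadratic forms gives, for $P,Q\succeq0$,
$$\operatorname{Cov}(U^\top PU,V^\top QV)=b(P,Q)+\operatorname{tr}(P\Gamma Q\Gamma^\top)\ge b(P,Q).\tag{6}$$

Use $C_0p$ of the differences to form empirical second moment matrices $\hat\Sigma_X,\hat\Sigma_Y$. Put $G=\hat\Sigma_X^{-1/2}\Sigma_X^{1/2}$ and $H=\hat\Sigma_Y^{-1/2}\Sigma_Y^{1/2}$. For $m\ge p$, the singular values of an $m\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So for $C_0$ large, all singular values of $G$ and $H$ lie in $[1/2,2]$ with probability at least $0.99$.

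Condition on such $G$ and $H$. The remaining data provide i.i.d. copies of $(GU,HV)$. Write
$$\gamma(f,g)=\operatorname{Cov}\big(f(GU),g(HV)\big).$$

*A finite family of transformations.* Let $r=\lceil16R\rceil$. Let $\mathcal F$ consist of the following pairs $(f,g)$:

- the pairs $(s^\top u,\ t^\top v)$, where $s,t$ run through $1/4$-nets of the unit spheres;
- the pairs $(u^\top Pu,\ v^\top Qv)$, where $P,Q$ run through $1/8$-nets of the sets of symmetric matrices with rank at most $r$ and Frobenius norm one.

The nets are taken inside these sets. The spheres have $1/4$-nets with at most $9^p$ points. The $p\times p$ matrices of rank at most $r$ and Frobenius norm one have a $\delta$-net with at most $(9/\delta)^{(2p+1)r}$ points (Candès and Plan, 2011, Lemma 3.1). Hence we can arrange $\log|\mathcal F|\le CpR$. Further let $f_0(u)=|u|^2/\sqrt p$ and $g_0(v)=|v|^2/\sqrt q$.

Under independence all $\gamma(f,g)$ vanish. We claim that $\rho_{\max}\ge\varepsilon$ implies
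$$\max_{\mathcal F}\gamma(f,g)\ge\frac\varepsilon{64}\qquad\text{or}\qquad\gamma(f_0,g_0)\ge\frac{\varepsilon}{16\sqrt{pR}}.\tag{7}$$
By Theorem 1, one of the following three cases occurs.

Case 1: $\rho_1\ge\varepsilon$. Then $G\Gamma H^\top$ has operator norm at least $\varepsilon/4$. The maximum over the $1/4$-nets is at least half of this.

Case 2: $\tau^2\ge q\varepsilon^2/R$. By (6) and Proposition 3 (i),
$$\gamma(f_0,g_0)\ge\frac{b(G^\top G,H^\top H)}{\sqrt{pq}}\ge\frac{\tau}{16\sqrt{pq}}\ge\frac{\varepsilon}{16\sqrt{pR}}.$$

Case 3: $\rho_2\ge\varepsilon$ and $\tau^2<q\varepsilon^2/R$. If $R^2=q$, then $\tau^2<\varepsilon^2R$. If $R^3=q/\varepsilon^2$, then $\tau<\varepsilon^2R$. In either event $\min(\tau,\sqrt\tau)\le\varepsilon\sqrt R$, and Proposition 3 (ii) yields $P,Q\succeq0$ with $b(P,Q)\ge\varepsilon/2$.

The matrices $G^{-\top}PG^{-1}$ and $H^{-\top}QH^{-1}$ have rank at most $r$ and Frobenius norm at most $4$. By (6), the maximum $\sigma$ of $\gamma$ over quadratic forms of rank at most $r$ and Frobenius norm one satisfies $\sigma\ge\varepsilon/32$. The difference between such a matrix and its nearest net point is a sum of two symmetric matrices of rank at most $r$ and norm at most $1/8$. Replacing both maximizers by net points therefore loses at most $4\sigma/8$. This proves (7).

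*The test.* For $(f,g)\in\mathcal F\cup\{(f_0,g_0)\}$ and an independent copy $(U',V')$, the variable
$$\xi=\tfrac12\big(f(GU)-f(GU')\big)\big(g(HV)-g(HV')\big)$$
has mean $\gamma(f,g)$. The variances of $f(GU)$ and $g(HV)$ are at most $32$. A polynomial $h$ of degree at most two in a normal vector satisfies $\|h\|_4\le3\|h\|_2$ (Janson, 1997, Theorem 5.10). By the Cauchy–Schwarz inequality, $\mathbb E\xi^2\le C_1^2$. Only the margins enter this bound.

Take $m$ independent copies of $\xi$. The median of the means of $k$ blocks of size $\lfloor m/k\rfloor$ is within $2C_1/\sqrt{\lfloor m/k\rfloor}$ of $\gamma(f,g)$ with probability at least $1-e^{-k/8}$ (Lugosi and Mendelson, 2019, Theorem 2). Choose $k=\lceil8\log(100|\mathcal F|)\rceil$ and $m=\lceil C_2pR/\varepsilon^2\rceil$ with $C_2$ large.

Then, with probability at least $0.99$, all these medians for $(f,g)\in\mathcal F$ have error below $\varepsilon/128$. By Chebyshev's inequality, with probability at least $0.99$ the sample mean for $(f_0,g_0)$ has error below $\varepsilon/(32\sqrt{pR})$.

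Reject if some median is at least $\varepsilon/128$, or if this sample mean is at least $\varepsilon/(32\sqrt{pR})$. By (7), both error probabilities are at most $0.03$. The test uses $2C_0p+4m\le CpR/\varepsilon^2$ observations.

### Lower bound

We apply the second moment method (see Ingster and Suslina, 2003) to dependence placed on random subspaces. Two lemmas are needed.

**Lemma 5.** *Let $(U,V)\sim N_A$ on $\mathbb R^r\times\mathbb R^s$. Let $O,O'$ be Haar distributed orthogonal matrices, independent of each other and of $(U,V)$. Then*
$$\rho_{\max}(|U|,|V|)\le\rho_{\max}(OU,O'V)=\|A\|_F^2/\sqrt{rs}.$$

*Proof.* The inequality holds since $|U|=|OU|$ and $|V|=|O'V|$. The pair $(OU,O'V)$ is a normal mixture with $\Gamma=0$ and $b(P,Q)=\|A\|_F^2\operatorname{tr}P\operatorname{tr}Q/(rs)$. Now apply Theorem 1. ∎

**Lemma 6.** *Let $E,E'$ be independent, uniformly distributed $r$-dimensional subspaces of $\mathbb R^p$, with orthogonal projections $\Pi_E,\Pi_{E'}$. Then $\alpha=\operatorname{tr}(\Pi_E\Pi_{E'})/r\in[0,1]$ satisfies*
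$$\mathbb Ee^{t\alpha}\le e^{6tr/p},\qquad0\le t\le pr/12.$$

*Proof.* Fix $E'$. Let $Z$ be a $p\times r$ standard normal matrix with polar decomposition $Z=OS$. The frame $O$ is uniformly distributed and independent of $S=(Z^\top Z)^{1/2}$. By invariance, $\mathbb ES=\sigma I_r$ for some $\sigma>0$.

We have $\mathbb E\operatorname{tr}S^2=pr$ and $\mathbb E\operatorname{tr}S^4=pr(p+r+1)$. Hölder's inequality gives $(\mathbb E\operatorname{tr}S^2)^3\le(\mathbb E\operatorname{tr}S)^2\,\mathbb E\operatorname{tr}S^4$, and hence $\sigma^2\ge p/3$.

Now $\alpha$ is distributed as $\|\Pi_{E'}O\|_F^2/r$, and $\mathbb E[Z\mid O]=\sigma O$. Since $\|\Pi_{E'}Z\|_F^2$ is chi-squared with $r^2$ degrees of freedom, Jensen's inequality yields
$$\mathbb Ee^{t\alpha}\le\mathbb E\exp\Big(\frac{3t}{pr}\|\Pi_{E'}Z\|_F^2\Big)=\Big(1-\frac{6t}{pr}\Big)^{-r^2/2}\le e^{6tr/p}.\qquad∎$$

*The alternatives.* Now set
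$$r=\lfloor R\rfloor,\qquad s=\lceil2\varepsilon^2r\rceil,\qquad\kappa=\varepsilon\sqrt{r/s}.$$
Then $1\le s\le r\le\sqrt q$ and $r\ge R/2$. Moreover $\kappa^2\le1/2$ and
$$r^2s\le r^2+2\varepsilon^2r^3\le3q.\tag{8}$$

Let $J$ be an $r\times s$ matrix with orthonormal columns, and let $\nu$ be the law of $(OU,O'V)$ in Lemma 5 for $A=\sqrt\kappa J$. Its maximum correlation is $\kappa\sqrt{s/r}=\varepsilon$.

Write $1+h(u,v)$ for the density of $\nu$ with respect to the standard normal law. It depends only on $|u|$ and $|v|$. It is square-integrable, being an average of Mehler kernels with squared norm $(1-\kappa)^{-s}$. The normalized Laguerre polynomials $L_k^{(r)}\in\mathcal H_{2k}$ in the variable $|u|^2/2$ form an orthonormal basis of the radial functions. By (3),
$$h(u,v)=\sum_{k\ge1}c_k\,L^{(r)}_k(u)\,L^{(s)}_k(v).$$
From $M(s,t)=\exp(s^\top At)$ we see that the expectation of $L^{(r)}_k(U)L^{(s)}_k(V)$ under $N_A$ is homogeneous of degree $2k$ in $A$. Lemma 5 with $A=J$ therefore gives $|c_k|\le\kappa^k\sqrt{s/r}$, and so
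$$\sum_{k\ge1}c_k^2\le\frac{\varepsilon^2}{1-\kappa^2}\le2\varepsilon^2.\tag{9}$$

Let $\mathbb P_0=\mathcal N(0,I_{p+q})$. For subspaces $E\subset\mathbb R^p$ and $F\subset\mathbb R^q$ of dimensions $r$ and $s$, let $\mathbb P_{E,F}$ have $\mathbb P_0$-density
$$\ell_{E,F}(x,y)=1+h(\Pi_Ex,\Pi_Fy).$$
This is a normal mixture with $\rho_{\max}=\varepsilon$.

*The second moment.* For two pairs of subspaces put $\alpha=\operatorname{tr}(\Pi_E\Pi_{E'})/r$ and $\beta=\operatorname{tr}(\Pi_F\Pi_{F'})/s$. Hermite spaces of different degrees are orthogonal, and $X,Y$ are independent under $\mathbb P_0$. Hence
$$\mathbb E_0[\ell_{E,F}\,\ell_{E',F'}]=1+\sum_{k\ge1}c_k^2\ \mathbb E_0\big[L_k^{(r)}(\Pi_EX)L_k^{(r)}(\Pi_{E'}X)\big]\ \mathbb E_0\big[L_k^{(s)}(\Pi_FY)L_k^{(s)}(\Pi_{F'}Y)\big].$$
By Lemma 5, the two expectations are bounded in absolute value by $\alpha$ and $\beta$, uniformly in $k$. By (9), the right-hand side is at most $1+2\varepsilon^2\alpha\beta$.

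Let $\bar{\mathbb P}$ be the average of $\mathbb P_{E,F}^{\otimes n}$ over independent uniform $E$ and $F$. Suppose that $N:=2n\varepsilon^2\le pr/200$. Apply Lemma 6 first to $\alpha$ with $t=N\beta\le pr/12$, and then to $\beta$ with $t=6Nr/p\le0.03\,r^2\le qs/12$. Together with (8), this gives
$$1+\chi^2\big(\bar{\mathbb P},\mathbb P_0^{\otimes n}\big)\le\mathbb Ee^{N\alpha\beta}\le\mathbb Ee^{6Nr\beta/p}\le\exp\Big(\frac{36Nrs}{pq}\Big)\le e^{0.54}<2.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$. So every test of level $0.05$ has power below $0.55$ against some $\mathbb P_{E,F}$. We conclude that
$$n^*(p,q,\varepsilon)>\frac{pr}{400\,\varepsilon^2}\ge\frac{pR}{800\,\varepsilon^2}.\qquad∎$$

## Calculation for Remark 4

Use the alternatives above with $r=s=1$ and $\kappa=\varepsilon$. Then $c_k=\varepsilon^k$, and the two expectations in the formula for $\mathbb E_0[\ell_{E,F}\ell_{E',F'}]$ equal $\alpha^k$ and $\beta^k$.

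The density of $\bar{\mathbb P}$ has Hermite components only in degrees divisible by four. We have $\mathbb E\alpha^k\le2^kk!/p^k$ and $\mathbb E\beta^k\le2^kk!/q^k$. So for $4k\le D$, the component of degree $4k$ has squared norm
$$\binom{n+k-1}{k}\varepsilon^{2k}\,\mathbb E\alpha^k\,\mathbb E\beta^k\le\Big(\frac{4k(n+k)\varepsilon^2}{pq}\Big)^k\le\zeta^k.$$
By the Cauchy–Schwarz inequality, the mean of $Z$ under $\bar{\mathbb P}$ is at most $(\zeta/(1-\zeta))^{1/2}$. The same bound then holds under at least one $\mathbb P_{E,F}^{\otimes n}$. ∎
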